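# Globally Near-Optimal Open-loop Active Learning under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning for data-driven control seeks inputs that make the set of admissible systems small. Feng, Shi, Shi, and Zheng characterized when a single input can reduce a bound on the volume of this set. We turn their local test into a global guarantee for linear systems with bounded disturbances, a symmetric input set, and full-rank initial data. First, we give a necessary and sufficient condition for contraction within $L$ steps. It yields the exact minimax volume bound of an oracle that knows the system and runs arbitrarily many $L$-step trials from rest. Then, for any $\gamma>1$, we design a strategy that needs no model and no reset, and that comes within a factor $\sqrt{1+\varepsilon}$ per parameter of the oracle facing disturbances $\gamma$ times larger. With $d=2n_x+n_u$, its learning time is polynomial in $d$, $L$, $1/\varepsilon$, and the logarithm of the initial gap when $\gamma=\Omega(\sqrt d)$. Finally, we prove that no strategy has such a bound for all systems and input sets when $\gamma=o(\sqrt d)$. For fixed $\gamma$, exponential dependence on $d$ is sufficient, and it is necessary even with one input. The results count time steps rather than computation.

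## I. Introduction

A controller designed from noisy data has to work for every system that explains the data [2], [3]. It is therefore natural to choose the inputs so that this set of systems is small. Feng *et al.* [1] enclosed the set in an admissible system ellipsoid (ASE) and bounded its volume by a function $\hat\mu$ of the regressors. Their Theorem 1 states exactly when the next input can decrease $\hat\mu$, and it leads to a greedy strategy. It does not tell how small $\hat\mu$ can become or how long this takes. They noted that globally optimal design is difficult because the best inputs depend on the unknown system.

Input design is well developed for noise-free data [4] and for stochastic noise [5], [6]. Under bounded disturbances, worst-case designs were studied in [7], and inputs that guarantee a prescribed accuracy over a prior set of systems in [8]. The online method of [9] keeps a control-oriented index from deteriorating at each step. The method of [10] reaches any prescribed smallest singular value by increasing the input amplitude. Peregudin and Dinh [11] found the exact noise limits of scalar stabilization experiments designed with knowledge of the plant, and they examined the duration of competitive experiments in [12]. To our knowledge, no earlier strategy approaches the minimax volume bound of an unknown system under a fixed input constraint.

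Our analysis builds on several existing ideas. The determinant estimates come from D-optimal design [13], [14], and the backward recursion from minimax reachability [15]. Planning toward unexplored regressors with an estimated model appears in [16], and keeping a consistent model until it fails appears in [17]. Our count of failed models is an eluder-type argument [18] combined with Barvinok's tensor-power device [19]. The lower bounds adapt constructions for misspecified linear bandits [20], [21], where a square-root-of-dimension effect is known.

Three difficulties have to be overcome. An informative state may be many steps away, and the disturbance can work against reaching it. The model used for planning need not converge, because adversarial errors do not average out. Moreover, the system may be unstable and cannot be reset. The contributions are as follows.

1. We extend the contraction condition of [1, Theorem 1] to every horizon. For symmetric input sets, we determine the exact minimax value of $\hat\mu$ (Theorem 1).
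2. We design a strategy that starts from any ASE and approaches this value, taken at a disturbance level enlarged by any $\gamma>1$, in an explicit number of steps (Theorem 2). Stability, controllability, and small disturbances are not assumed. For small disturbances, the exact volumes are near-optimal as well (Corollary 1).
3. We prove lower bounds for all strategies (Theorem 3). They place the threshold for polynomial learning time at $\gamma=\Theta(\sqrt d)$ and match the exponent of Theorem 2 up to a factor of order $\ln\gamma$ for $\gamma\ge4$.

Sections II and III contain the preliminaries and the problems. Sections IV–VI prove the three theorems, and Section VII works out an example.

*Notation:* We write $(x,u)$ for a stacked column vector and $e_i$ for a coordinate vector. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\mu(\cdot)$ denote the Euclidean or spectral norm, the Frobenius norm, and Lebesgue measure. The distance to the empty set is infinite.

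## II. Preliminaries

Consider the system
$$x(k+1)=\Delta_r h(k)+w(k),\qquad h(k):=(x(k),u(k)),\tag{1}$$
where $\Delta_r=[\mathcal A\ \ \mathcal B]$ is unknown, $x(k)\in\mathbb R^{n_x}$ is measured, and $\|w(k)\|^2<\delta$ for a known $\delta>0$. The input lies in a nonempty compact convex set $\mathcal U_o\subset\mathbb R^{n_u}$. We assume $\mathcal U_o=-\mathcal U_o$, which holds in all examples of [1]. Let
$$n_h:=n_x+n_u,\qquad n_p:=n_xn_h,\qquad d:=n_x+n_h .$$
A disturbance has *radius* $\rho$ if $\|w(k)\|\le\rho$ for all $k$. It is *causal* if $w(k)$ depends only on the history up to and including $u(k)$.

### A. Admissible System Ellipsoids

A dataset $(H,\dot X)$ has regressors $h_i$ and successor states $\dot x_i$ as its columns. The closed set of admissible systems is
$$\mathcal I(H,\dot X):=\{\Delta \mid \|\dot x_i-\Delta h_i\|^2\le\delta\ \text{ for all } i\}.$$
Weights $\Lambda=\mathrm{diag}(\lambda_i)\succeq0$ are normalized throughout by $\mathrm{tr}\,\Lambda=1$, and $M:=H\Lambda H^\top$. The set
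$$\mathcal C(H,\dot X,\Lambda):=\{\Delta\mid(\dot X-\Delta H)\Lambda(\dot X-\Delta H)^\top\preceq\delta I\}$$
contains $\mathcal I(H,\dot X)$ and is called an ASE if $M\succ0$. The volume bound of [1] is
$$\hat\mu(M):=\beta\,\delta^{n_p/2}(\det M)^{-n_x/2},$$
where $\beta$ is the volume of the spectral-norm unit ball of $\mathbb R^{n_x\times n_h}$. It is infinite for singular $M$, and $\hat\mu(t^2M)=t^{-n_p}\hat\mu(M)$.

**Lemma 1** (cf. [1, Lemma 5]). Let $M\succ0$, and let $\bar\Delta:=\dot X\Lambda H^\top M^{-1}$ be the center of the ASE.

1. We have $\mu(\mathcal C(H,\dot X,\Lambda))\le\hat\mu(M)$, with equality for disturbance-free data.
2. Every $\Delta\in\mathcal I(H,\dot X)$ satisfies $\|(\Delta-\bar\Delta)M^{1/2}\|_F^2\le\delta$.

*Proof:* Since $(\dot X-\bar\Delta H)\Lambda H^\top=0$,
$$(\dot X-\Delta H)\Lambda(\dot X-\Delta H)^\top=R+(\Delta-\bar\Delta)M(\Delta-\bar\Delta)^\top,$$
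where $R\succeq0$ is the left-hand side at $\Delta=\bar\Delta$. For disturbance-free data, $R=0$. A linear change of variables gives the first statement, and taking traces gives the second. ∎

### B. One-Step Contraction

For $P\succ0$, define the regressor ellipsoid
$$\mathcal E(P):=\{h\in\mathbb R^{n_h}\mid h^\top P^{-1}h\le n_h\}.$$
In this notation, [1, Theorem 1] says that one new sample at the state $x$ can decrease $\hat\mu(M)$ if and only if $(x,u)\notin\mathcal E(M)$ for some $u\in\mathcal U_o$. We need the classical quantitative form of this fact in an arbitrary dimension.

**Lemma 2** (see [13], [14]). Let $V\succ0$ be of order $q\ge2$.

1. If $V'$ is a convex combination of $V$ and matrices $zz^\top$ with $z^\top V^{-1}z\le q$, then $\det V'\le\det V$.
2. Suppose that $m:=z^\top V^{-1}z\ge(1+\varepsilon)q$ with $\varepsilon\in(0,1]$, and set
$$\lambda=\frac{m-q}{(q-1)m},\qquad V_+=\frac{V+\lambda zz^\top}{1+\lambda}.\tag{2}$$
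Then $\ln\det V_+\ge\ln\det V+\varepsilon^2/8$.

*Proof:* In the first case $\mathrm{tr}(V^{-1}V')\le q$, and the arithmetic–geometric mean inequality applies. In the second case $(1+\lambda m)/(1+\lambda)=m/q$, so
$$\frac{\det V_+}{\det V}=\frac{1+\lambda m}{(1+\lambda)^q}\ge\frac mq\,e^{-(q-1)\lambda}=e^{\psi(m/q)},$$
where $\psi(t):=\ln t-1+1/t$. We have $\psi(1)=0$ and $\psi'(t)=(t-1)/t^2$. This derivative is nonnegative for $t\ge1$ and at least $(t-1)/4$ on $[1,2]$. Hence $\psi(m/q)\ge\varepsilon^2/8$. ∎

## III. Problem Formulation

As in [1, Theorem 1], we start from an ASE $\mathcal C(H_0,\dot X_0,\Lambda_0)$ of (1), with $M_0:=H_0\Lambda_0H_0^\top\succ0$. Its volume may be arbitrarily large.

Global optimality is measured against a designer with more information and more experimental freedom than the learner.

**Definition 1.** An *$L$-step oracle* knows $\Delta_r$ and the initial data. It runs a bounded number of trials, with a bound of its own choice. Each trial starts from $x=0$, lasts at most $L$ steps, and uses a deterministic causal feedback with values in $\mathcal U_o$. Afterwards, the oracle chooses weights for all initial and new regressors, which gives a matrix $M$. The *minimax volume bound* is
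$$\mu_L^\star(\rho):=\inf_{\text{oracles}}\ \ \sup_{\text{disturbances of radius }\rho}\ \hat\mu(M).$$

The constant $\delta$ inside $\hat\mu$ does not change with $\rho$. A larger $\rho$ therefore makes steering harder for the oracle but does not rescale its score. Also, $\mu_L^\star(\rho)\le\hat\mu(M_0)$.

**Problem 1.** Determine when $\hat\mu$ can be decreased within $L$ steps, and characterize $\mu_L^\star(\rho)$.

**Problem 2.** Given $\gamma>1$, approach $\mu_L^\star(\gamma\sqrt\delta)$ along one trajectory of (1), without knowing $\Delta_r$.

**Problem 3.** Determine how the time required in Problem 2 depends on $\gamma$ and $d$.

## IV. Multi-Step Contraction and the Minimax Volume Bound

This section solves Problem 1. The key observation is that the disturbance prevents contraction exactly when it can hold the regressors inside $\mathcal E(M)$.

### A. Confinement Sets

Given $\Delta$, $P\succ0$, and $\rho\ge0$, define $\mathcal S_j=\mathcal S_j(\Delta,P,\rho)$ by $\mathcal S_0:=\mathbb R^{n_x}$ and
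$$\mathcal S_{j+1}:=\{x\mid h\in\mathcal E(P)\text{ and }\mathrm{dist}(\Delta h,\mathcal S_j)\le\rho\ \text{ for all } h\in\{x\}\times\mathcal U_o\}.\tag{3}$$

**Lemma 3.** Consider $x(k+1)=\Delta h(k)+w(k)$ with disturbances of radius $\rho$.

1. If $x(0)\in\mathcal S_L$, a causal disturbance keeps $h(0),\dots,h(L-1)$ in $\mathcal E(P)$ for all inputs. We call it *confining*.
2. If $x(0)\notin\mathcal S_L$, a feedback $u(k)=f_{L-k}(x(k))$ yields $h(k)\notin\mathcal E(P)$ for some $k<L$, for every disturbance.
3. $\mathcal S_L\ne\emptyset$ if and only if $0\in\mathcal S_L$.

*Proof:* By induction, each $\mathcal S_j$ is closed, convex, and symmetric, the last because $\mathcal U_o=-\mathcal U_o$. This proves the third statement.

If $x\in\mathcal S_j$ with $j\ge1$, then every input gives $h\in\mathcal E(P)$, and some $w$ with $\|w\|\le\rho$ gives $\Delta h+w\in\mathcal S_{j-1}$. Iterating proves the first statement.

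If $x\notin\mathcal S_j$, let $f_j(x)$ be an input that violates the condition defining $\mathcal S_j$. Then either $h\notin\mathcal E(P)$, or the next state lies outside $\mathcal S_{j-1}$ for every $w$. The latter is impossible for $j=1$, which proves the second statement. ∎

By the third statement, if the regressor can be forced out of $\mathcal E(P)$ from rest, it can be forced out from every state. This is why the learner will not need resets.

### B. Contraction Condition and Minimax Value

The contributions of inputs and disturbances to the regressors of a trial lie in
$$\mathcal R_L:=\Big\{\Big(\sum_{i=0}^{L-2}\mathcal A^i\mathcal Bu_i,\ u\Big)\ \Big|\ u_i,u\in\mathcal U_o\Big\},\qquad
\mathcal N_L(\rho):=\Big\{\Big(\sum_{i=0}^{L-2}\mathcal A^iw_i,\ 0\Big)\ \Big|\ \|w_i\|\le\rho\Big\}.$$
Let $\mathcal P_L(\rho)$ be the set of all $P\succ0$ such that $\mathcal E(P)$ contains the columns of $H_0$ and $\mathcal S_L(\Delta_r,P,\rho)\ne\emptyset$.

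**Theorem 1.** Let $L\ge1$ and $\rho\ge0$. With $\mathcal U_o$ symmetric and $M_0\succ0$, the following statements hold.

1. Let $M\succ0$ and $x(0)=x$. Say that a feedback *forces contraction* if, for every disturbance of radius $\rho$, some convex combination $M_+$ of $M$ and $h(k)h(k)^\top$, $0\le k<L$, satisfies $\hat\mu(M_+)<\hat\mu(M)$. Such a feedback, possibly depending on $\Delta_r$, exists if and only if $x\notin\mathcal S_L(\Delta_r,M,\rho)$.
2. The minimax volume bound is
$$\mu_L^\star(\rho)=\sup_{P\in\mathcal P_L(\rho)}\hat\mu(P)>0.\tag{4}$$
3. The function $\rho\mapsto\mu_L^\star(\rho)$ is nondecreasing and continuous.

*Proof:* For the first statement, let $x\notin\mathcal S_L$. Lemma 3 produces a regressor outside $\mathcal E(M)$, and (2) then increases $\det M$. If $x\in\mathcal S_L$, the confining disturbance and Lemma 2 give $\det M_+\le\det M$ for all inputs and weights.

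For the second statement, denote the supremum in (4) by $\nu$. It is positive because $tI\in\mathcal P_L(\rho)$ for large $t$. If $P\in\mathcal P_L(\rho)$, then $0\in\mathcal S_L(\Delta_r,P,\rho)$, so a disturbance keeps all regressors of any oracle in $\mathcal E(P)$. Lemma 2 gives $\hat\mu(M)\ge\hat\mu(P)$ for all weights. Thus $\mu_L^\star(\rho)\ge\nu$.

Conversely, fix $\varepsilon\in(0,1]$. Let an oracle start from $M=M_0$ and repeat the following step with $P=(1+\varepsilon)M$.

- If $P\in\mathcal P_L(\rho)$, it stops. Then $\hat\mu(M)\le(1+\varepsilon)^{n_p/2}\nu$.
- Otherwise, it obtains a regressor outside $\mathcal E(P)$, either from $H_0$ or from one trial, and applies (2).

Each update multiplies $\hat\mu(M)$ by at most $e^{-n_x\varepsilon^2/16}$. Within a bounded number of updates, the oracle has therefore stopped or reached $\hat\mu(M)\le\nu$. Letting $\varepsilon\to0$ proves (4).

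For the third statement, monotonicity is clear. Let $\rho'<\rho$ and $P\in\mathcal P_L(\rho)$. Simulate the confining disturbance $w$ on a copy of the system driven by the same inputs, and apply $(\rho'/\rho)w$ to the actual system. Starting from rest, the actual regressors stay in $\mathcal E(P)+\mathcal N_L(\rho-\rho')$.

The symmetric convex hull of the columns of $H_0$ lies in $\mathcal E(P)$ and contains a ball around the origin. Hence $\mathcal N_L(\rho-\rho')\subseteq c(\rho-\rho')\mathcal E(P)$, with $c$ independent of $P$, $\rho$, and $\rho'$. For $t:=1+c(\rho-\rho')$, Lemma 3 now gives $t^2P\in\mathcal P_L(\rho')$. By (4), $\mu_L^\star(\rho)\le t^{n_p}\mu_L^\star(\rho')$, and continuity follows. ∎

**Remark 1.** The proof of the first statement does not use symmetry, and its case $L=1$ is [1, Theorem 1].

## V. Open-loop Active Learning with a Global Guarantee

We now address Problem 2. The sets in Theorem 1 depend on $\Delta_r$, so the learner evaluates them for admissible systems instead.

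### A. Design of the Learning Strategy

The learner selects an admissible system for which it could force the regressor out of $\mathcal E((1+\varepsilon)M)$, and applies the corresponding feedback. Either the plan succeeds, or the selected system makes a large prediction error and ceases to be admissible.

**Algorithm 1** (parameters $L\ge1$, $\varepsilon\in(0,1]$, $\gamma>1$). Set $(H,\dot X,\Lambda)\leftarrow(H_0,\dot X_0,\Lambda_0)$ and $\rho\leftarrow\gamma\sqrt\delta$.

1. While some column $h$ of $H$ satisfies $h^\top M^{-1}h>(1+\varepsilon)n_h$, perform a *weight update*: add $\lambda$ from (2), with $V=M$ and $z=h$, to the weight of $h$, and divide all weights by $1+\lambda$.
2. Set $P\leftarrow(1+\varepsilon)M$. Choose any $\hat\Delta\in\mathcal I(H,\dot X)$ with $\mathcal S_L(\hat\Delta,P,\rho)=\emptyset$. If there is none, stop.
3. From the current state, apply the feedback of Lemma 3 for $(\hat\Delta,P,\rho)$ until a sample $(h,\dot x)$ is one of the following:
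   - an *exit*: $h\notin\mathcal E(P)$;
   - a *refutation*: $h\in\mathcal E(P)$ and $\|\dot x-\hat\Delta h\|>\rho$.
4. Append this sample to $(H,\dot X)$ with weight zero and return to step 1.

One execution of step 3 is called an *episode*. Until a refutation or an exit occurs, the observed trajectory is a trajectory of $\hat\Delta$ with a disturbance of radius $\rho$. By Lemma 3, every episode lasts at most $L$ steps.

### B. Number of Refutations

An exit always causes a weight update, so it remains to count refutations. Let $p$ be the least positive integer such that
$$\gamma^{2p}\ge2q,\qquad q:=\binom{d+p-1}{p}.\tag{5}$$
It exists because $q$ grows polynomially in $p$. Define
$$N_\gamma:=\begin{cases}0,&\gamma\ge1+\sqrt{8n_h},\\ 8pq\ln(17n_h),&\text{otherwise.}\end{cases}$$

**Lemma 4.** At most $N_\gamma$ refutations occur while $M$ remains unchanged.

*Proof:* Index these refutations by $t=1,\dots,N$. Let $h_t$, $w_t$, and $\hat\Delta_t$ be the corresponding regressors, true disturbances, and selected systems, and put $D_t:=\hat\Delta_t-\Delta_r$. Both $\hat\Delta_t$ and $\Delta_r$ are admissible when $\hat\Delta_t$ is selected, and $h_t\in\mathcal E(P)$. By Lemma 1,
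$$\|D_tM^{1/2}\|\le2\sqrt\delta,\qquad\|M^{-1/2}h_t\|^2\le2n_h.\tag{6}$$
The prediction error $w_t-D_th_t$ thus has norm at most $(1+\sqrt{8n_h})\sqrt\delta$. This settles the first case.

In the second case, let $v_t$ be the unit vector along $w_t-D_th_t$, and define vectors in $\mathbb R^d$ by
$$z_t:=\frac1{\sqrt2}\Big(\frac{M^{-1/2}h_t}{\sqrt{2n_h}},\ \frac{w_t}{\sqrt\delta}\Big),\qquad
g_t:=\sqrt2\Big(-\sqrt{\tfrac{2n_h}{\delta}}\,M^{1/2}D_t^\top v_t,\ v_t\Big).$$
By (6), $\|z_t\|\le1$ and $\|g_t\|^2\le16n_h+2\le17n_h$. Moreover, $g_t^\top z_s=v_t^\top(w_s-D_th_s)/\sqrt\delta$. The system $\hat\Delta_t$ explains all earlier stored samples and is refuted by sample $t$. Therefore
$$|g_t^\top z_s|\le1\quad(s<t),\qquad g_t^\top z_t>\gamma.\tag{7}$$

Following [19], we amplify this gap by tensor powers. The vectors $Z_t:=z_t^{\otimes p}$ and $G_t:=g_t^{\otimes p}$ lie in the space of symmetric tensors, which we identify isometrically with $\mathbb R^q$. They satisfy
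$$G_t^\top Z_s=(g_t^\top z_s)^p,\qquad\|Z_t\|\le1,\qquad\|G_t\|^2\le(17n_h)^p .$$
Set $V_0:=(17n_h)^{-p}I_q$. Suppose that $V_{t-1}\succ0$ is a convex combination of $V_0$ and $Z_sZ_s^\top$, $s<t$. Then $G_t^\top V_{t-1}G_t\le1$ by (7), and the Cauchy–Schwarz inequality gives
$$Z_t^\top V_{t-1}^{-1}Z_t\ge\frac{(G_t^\top Z_t)^2}{G_t^\top V_{t-1}G_t}>\gamma^{2p}\ge2q .$$
Define $V_t$ from $V_{t-1}$ and $Z_t$ by (2). It is again such a convex combination, and Lemma 2 with $\varepsilon=1$ gives $\ln\det V_t\ge\ln\det V_{t-1}+1/8$. Since $V_N\preceq I_q$, we conclude that $N/8\le-\ln\det V_0=pq\ln(17n_h)$. ∎

The next lemma, proved in Appendix A, describes the size of $N_\gamma$.

**Lemma 5.** For each fixed $\gamma>1$, $N_\gamma\le e^{O(d)}$. For $\gamma\ge4$ and $p_0:=\lceil11d/\gamma^2\rceil$,
$$N_\gamma\le8p_0\min\{\gamma^2,d\}^{p_0}\ln(17n_h).\tag{8}$$
In particular, for $\gamma\ge4$ we have $\ln(1+N_\gamma)=O(d\gamma^{-2}\ln\gamma+\ln d)$, and $N_\gamma$ is polynomial in $d$ if also $\gamma\ge c\sqrt d$ for a fixed $c>0$.

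### C. Near-Optimality of the Learned ASE

**Theorem 2.** Consider (1) with any $\Delta_r$, any initial state, a symmetric $\mathcal U_o$, and $M_0\succ0$. Let
$$\kappa:=\Big(\frac{\hat\mu(M_0)}{\mu_L^\star(\gamma\sqrt\delta)}\Big)^{1/n_p},\qquad J:=\Big\lceil\frac{16n_h\ln\kappa}{\varepsilon^2}\Big\rceil .$$
For every disturbance with $\|w(k)\|^2<\delta$, Algorithm 1 has the following properties.

1. After at most $LJ(1+N_\gamma)$ time steps and $J(1+N_\gamma)$ newly stored samples, it achieves
$$\mu(\mathcal C(H,\dot X,\Lambda))\le\hat\mu(M)\le(1+\varepsilon)^{n_p/2}\,\mu_L^\star(\gamma\sqrt\delta),\tag{9}$$
and (9) remains true afterwards.
2. If it stops, (9) holds. It does stop whenever the state stays bounded, in particular when $\mathcal A$ is Schur stable.

*Proof:* The first inequality in (9) is Lemma 1. Suppose that the algorithm stops. Since $\Delta_r$ is admissible, $\mathcal S_L(\Delta_r,P,\rho)\ne\emptyset$. By step 1, $\mathcal E(P)$ contains the columns of $H_0$. Thus $P\in\mathcal P_L(\rho)$, and (4) gives
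$$\hat\mu(M)=(1+\varepsilon)^{n_p/2}\hat\mu(P)\le(1+\varepsilon)^{n_p/2}\mu_L^\star(\rho).$$

The matrix $M$ changes only through weight updates, each of which multiplies $\hat\mu(M)$ by at most $e^{-n_x\varepsilon^2/16}$. So $\hat\mu(M)$ never increases, and after $J$ updates
$$\hat\mu(M)\le\kappa^{-n_p}\hat\mu(M_0)=\mu_L^\star(\rho).$$
By Lemma 4, each value of $M$ is used in at most $1+N_\gamma$ episodes, because an exit triggers an update. Within $J(1+N_\gamma)$ episodes, the algorithm has therefore stopped or made $J$ updates. Each episode takes at most $L$ steps and stores one sample. This proves the first statement.

Finally, if the state is bounded, so is $\det M$. There are then finitely many updates, and hence finitely many episodes. ∎

By Theorem 1, the right-hand side of (9) tends to $\mu_L^\star(\sqrt\delta)$ as $\varepsilon\to0$ and $\gamma\to1$. Given enough time, the learner thus comes arbitrarily close to an oracle that faces the same disturbance level. At the other extreme, $\gamma=1+\sqrt{8n_h}$ requires only $LJ$ steps.

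**Remark 2.** For $\gamma=1+\sqrt{8n_h}$, the search in step 2 can be omitted. It suffices to test the center $\bar\Delta$, with $\rho_c:=(1+\sqrt{2n_h})\sqrt\delta$ in place of $\rho$. Indeed, Lemma 1 gives $\|(\bar\Delta-\Delta_r)h\|\le\sqrt{2n_h\delta}$ on $\mathcal E(P)$, so no refutation occurs. Induction in (3) also gives $\mathcal S_j(\bar\Delta,P,\rho_c)\subseteq\mathcal S_j(\Delta_r,P,\gamma\sqrt\delta)$, so stopping still implies (9). Evaluating (3) can be expensive in either version, and we do not claim polynomial computation time.

When the disturbance is small relative to the input, (9) also controls the exact volumes. The comparison is with experiments in which the disturbance happens to be zero. The proof is in Appendix B.

**Corollary 1.** Suppose that $\mathcal N_L(\gamma\sqrt\delta)\subseteq\theta\mathcal R_L$ for some $\theta\in[0,1)$, and that $(H,\dot X,\Lambda)$ satisfies (9). Let $(H',\dot X',\Lambda')$ be any weighted dataset from disturbance-free trials of at most $L$ steps from rest, evaluated with the same $\delta$. Then
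$$\mu(\mathcal C(H,\dot X,\Lambda))\le c_\theta^{n_p}\,\mu(\mathcal C(H',\dot X',\Lambda')),\qquad
\mu(\mathcal I(H,\dot X))\le(c_0c_\theta)^{n_p}\,\mu(\mathcal I(H',\dot X')),$$
where $c_\theta:=\sqrt{1+\varepsilon}/(1-\theta)$ and $c_0:=\sqrt{\pi/2}\,(1+\sqrt{n_h/n_x})$.

If $(\mathcal A,\mathcal B)$ is controllable, $L>n_x$, and $\mathcal U_o$ has nonempty interior, then $\mathcal R_L$ contains a ball around the origin. In that case $\theta$ can be taken proportional to $\gamma\sqrt\delta$. Also, $c_0<3.1$ whenever $n_u\le n_x$.

## VI. Lower Bounds on the Learning Time

This section addresses Problem 3. We construct systems with a channel that the disturbance can conceal unless the learner guesses a particular input pattern.

**Theorem 3.** Let $\delta=1$, $\gamma>1$, $K\ge1$, and $n\ge4$. Consider either of the following cases.

1. $n_x=2n+1$, $n_u=1$, $\mathcal U_o=[-1,1]$, $L=2n+2$, and $T\le\frac14e^{n/(8\gamma^2)}$.
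2. $n_x=1$, $n_u=n$, $\mathcal U_o$ is a suitable symmetric polytope, $L=2$, and $T\le\frac1{8\gamma}(n/4)^{\sqrt n/(8\gamma)}$.

In each case there is a finite family of systems with nilpotent $\mathcal A$, common initial data with $M_0\succ0$, initial state zero, and $\ln\kappa=O(n\ln(K\gamma n))$, for which the following holds. For every possibly randomized strategy that is not told the true member, there are a member and a causal disturbance with $\|w(k)\|<1$ such that, with probability at least $1/2$, all weights on the data available after $T$ steps give
$$\hat\mu(M)\ge K^{n_p}\mu_L^\star(\gamma).\tag{10}$$

*Proof:* We first give the argument common to both cases, and then construct the families.

*Initial data.* Let $\eta:=(20K\gamma n_h^2)^{-n_h}$. The initial trajectory has regressors $\eta e_1,\dots,\eta e_{n_h}$ and ends at the state zero. With equal weights, $M_0=\eta^2I/n_h$. All systems below satisfy $\|\Delta\|\le5+10n^2\gamma$. This trajectory therefore needs disturbances of norm at most $\eta(1+\|\Delta\|)<1$, and every member can produce it.

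*Concealment.* The members have the form $\Delta_s=\Delta_\circ+bc_s^\top$, where $\Delta_\circ$ and the unit vector $b$ do not depend on $s$. Let $s$ be uniformly distributed. Suppose that
$$\Pr(|c_s^\top h|\ge1)\le\alpha\tag{11}$$
for each regressor $h$ that $\Delta_\circ$ can produce from rest without disturbance. Choose $w(k)=-bc_s^\top h(k)$ if $|c_s^\top h(k)|<1$, and $w(k)=0$ otherwise.

Fix the random seed of the strategy, and call its disturbance-free run on $\Delta_\circ$ the *reference run*. This run does not depend on $s$. By a union bound, the actual run agrees with it for $T$ steps with probability at least $1-\alpha T$. Averaging over seeds shows that the same bound holds for some fixed $s$.

*Volume gap.* Suppose that all weights on the initial data and the reference run give $\det M\le a_1^2$. Suppose also that, for each $P\in\mathcal P_L(\gamma)$, the set $\mathcal E(P)$ contains $n_h$ vectors whose determinant has absolute value at least $a_2$. Lemma 2 with equal weights gives $\det P\ge n_h^{-n_h}a_2^2$. If
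$$a_2/a_1\ge(K\sqrt{n_h})^{n_h},\tag{12}$$
then $\det P\ge K^{2n_h}\det M$, and (10) follows from (4). It thus suffices to verify (11) with $\alpha T\le1/2$, to verify (12), and to bound $\kappa$.

*Case 1.* Let $g:=10n^2\gamma$ and $s\in\{-1,1\}^n$. The state is $(z,y)\in\mathbb R^n\times\mathbb R^{n+1}$, and the disturbance-free dynamics are
$$z_1^+=gu,\qquad z_{i+1}^+=z_i\ \ (i<n),\qquad y_1^+=\frac{2\gamma}{ng}\,s^\top z,\qquad y_{i+1}^+=4y_i\ \ (i\le n).$$
The system $\Delta_\circ$ has $y_1^+=0$ instead. In the reference run, $y=0$ and $z/g\in[-1,1]^n$. Hoeffding's inequality gives (11) with $\alpha=2e^{-n/(8\gamma^2)}$. Hadamard's inequality $\det M\le\prod_iM_{ii}$ gives $a_1=g^n\eta^{n+1}$.

Now let $P\in\mathcal P_L(\gamma)$, and run trials from rest against the confining disturbance. Put $\tilde z:=z/g$, $\tilde y:=y_{n+1}/(4^n\gamma)$, and $\tau:=1/(10n)$. Summing the disturbances along the two chains gives
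$$|\tilde z_i(k)-u(k-i)|\le\tau,\qquad|\tilde y(k)-y_1(k-n)/\gamma|\le1/3,\tag{13}$$
where all signals vanish at negative times. We use two trials.

- Apply $u(0)=1$ followed by zeros, and keep $h(0),\dots,h(n)$.
- Apply $u(n-i)=s_i$ for $i=1,\dots,n$, followed by zeros, and keep $h(2n+1)$.

In the second trial, $y_1(n+1)\ge2\gamma(1-\tau)-\gamma$, so $\tilde y(2n+1)\ge2/3-2\tau$. By (13), the $(\tilde z,\tilde y)$ coordinates of the kept regressors other than $h(0)$ form a matrix
$$\begin{bmatrix}I+Z&\zeta\\ \xi^\top&\sigma\end{bmatrix},\qquad|Z_{ij}|,|\zeta_i|\le\tau,\quad|\xi_i|\le\tfrac13,\quad\sigma\ge\tfrac23-2\tau .$$
Since $\|Z\|\le0.1$, we have $|\det(I+Z)|\ge0.9^n$ and
$$\sigma-\xi^\top(I+Z)^{-1}\zeta\ge\tfrac23-\tfrac1{20}-\tfrac1{27}>\tfrac12 .$$
In the coordinates $(z,y_{n+1})$, the determinant therefore has absolute value at least $g^n4^n\gamma\,0.9^n/2\ge g^n$.

Add $h(0)$, which is the coordinate vector of $u$, and the $n$ columns of $H_0$ along $y_1,\dots,y_n$. This gives $n_h$ vectors in $\mathcal E(P)$, and we may take $a_2=g^n\eta^n$. Hence $a_2/a_1=1/\eta$, and (12) holds.

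*Case 2.* Let $\vartheta:=1/(4\gamma)$. By Bertrand's postulate, there is a prime $\ell\in[n/4,n/2]$. Put $m:=1+\lfloor\vartheta\sqrt\ell\rfloor<\ell$. For each polynomial $s$ over $\mathbb F_\ell$ with degree at most $m$ and zero constant term, define the unit vector
$$v_s:=\ell^{-1/2}\big(e^{2\pi\mathrm i\,s(t)/\ell}\big)_{t\in\mathbb F_\ell}\in\mathbb C^\ell\cong\mathbb R^{2\ell}\subseteq\mathbb R^n .$$
Weil's bound [22, Theorem 5.38] states that $|\sum_{t\in\mathbb F_\ell}e^{2\pi\mathrm if(t)/\ell}|\le(j-1)\sqrt\ell$ for every polynomial $f$ of degree $j$ with $1\le j<\ell$. Hence $|v_s^\top v_{s'}|\le\vartheta$ for $s\ne s'$. The number of these vectors is
$$F=\ell^m\ge(n/4)^{\sqrt n/(8\gamma)}.$$

Let $\mathcal U_o$ be the convex hull of all $\pm v_s$ and $\pm\vartheta e_i$. It contains the initial inputs because $\eta\le\vartheta$. The disturbance-free dynamics are $x^+=2\gamma v_s^\top u$, and $\Delta_\circ=0$.

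Any $u\in\mathcal U_o$ is a combination of the vectors $v_s$ and $\vartheta e_i$ whose coefficients have absolute sum at most one. If $t_s$ is the coefficient of $v_s$, then $|v_s^\top u|\le|t_s|+\vartheta$. Thus $2\gamma|v_s^\top u|\ge1$ requires $|t_s|\ge\vartheta$, which holds for at most $4\gamma$ indices. This gives (11) with $\alpha=4\gamma/F$.

The reference run has $x=0$ and $\|u\|\le1$, so Hadamard's inequality gives $a_1=\eta$. For $P\in\mathcal P_2(\gamma)$, the set $\mathcal E(P)$ contains every $(0,\vartheta e_i)$. The inputs $u(0)=v_s$ and $u(1)=0$ show that it also contains some $(x,0)$ with $x\ge2\gamma-\gamma>1$. We may therefore take $a_2=\vartheta^n$, and (12) holds.

*The initial gap.* In both cases, the initial regressors and all disturbance-free regressors from rest have norm at most $R:=\sqrt{n_h}\,(10n^2\gamma+2\gamma4^n)$. Hence $R^2I/n_h\in\mathcal P_L(\gamma)$, and (4) gives $\kappa\le R/\eta$. This is the stated bound on $\ln\kappa$. ∎

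Take $K=2$, so that (10) contradicts (9). In both families, $d=\Theta(n)$, and $L$ and $\ln\kappa$ are polynomial in $d$ for $\gamma\le\sqrt d$. Up to factors polynomial in $d$, $L$, $1/\varepsilon$, and $\ln\kappa$, the worst-case time needed for (9) is as follows.

| Enlargement $\gamma$ | Sufficient (Theorem 2) | Necessary (Theorem 3) |
|---|---|---|
| fixed $\gamma>1$ | $e^{O(d)}$ | $e^{\Omega(d)}$, even with one input |
| $4\le\gamma\le\sqrt d$ | $e^{O(d\gamma^{-2}\ln\gamma)}$ | $e^{\Omega(d\gamma^{-2})}$ and $d^{\Omega(\sqrt d/\gamma)}$ |
| $\gamma=\Omega(\sqrt d)$ | polynomial | – |

The bound $d^{\Omega(\sqrt d/\gamma)}$ is superpolynomial whenever $\gamma=o(\sqrt d)$. Over all systems and symmetric input sets, the threshold for polynomial learning time is thus exactly of order $\sqrt d$.

**Remark 3.** We do not close the factor $\ln\gamma$ between the exponents. The argument of Case 2 applies to any $F$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $1/(4\gamma)$ in absolute value. Removing the factor from the upper bound would therefore imply $F\le\mathrm{poly}(n)\,e^{O(n/\gamma^2)}$. This would close the long-standing logarithmic gap between the known bounds for balanced binary codes, discussed in [23].

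## VII. Illustrative Example

Consider $x^+=x+u+w$ with $|u|\le1$. Let the initial regressors be $(0,1)$ and $(1,-1)$ with equal weights, and let the current state be zero. Then $\det M_0=1/4$ and $\hat\mu(M_0)=2\pi\delta$. Every available regressor $h=(0,u)$ satisfies $h^\top M_0^{-1}h=2u^2\le n_h$. The one-step test of [1] therefore finds no useful input.

Nevertheless, these data can be arbitrarily far from optimal. Let $\rho<1$, and suppose that $a:=(L-1)(1-\rho)\ge1$. The disturbance $w=-\rho u$ keeps every trial in $[-a,a]\times[-1,1]$, so $\mathrm{diag}(a^2,1)\in\mathcal P_L(\rho)$. Conversely, holding $u=1$ for $L-1$ steps forces $x\ge a$. Two such trials, ending with $u=1$ and $u=-1$, give $\det M\ge a^2$ with equal weights. Hence
$$\mu_L^\star(\rho)=\frac{\pi\delta}{(L-1)(1-\rho)} .$$

For $\delta=10^{-4}$, $L=101$, $\varepsilon=0.1$, and $\gamma=5$, we have $N_\gamma=0$. Theorem 2 guarantees $\hat\mu(M)\le1.1\pi\delta/95$ under every disturbance. This is more than 170 times smaller than $\hat\mu(M_0)$ and within 16% of the disturbance-free optimum $\mu_L^\star(0)$.

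## VIII. Conclusion

For symmetric input sets and full-rank initial data, we extended the one-step contraction test of [1] to an exact minimax characterization, and gave a strategy that approaches the minimax volume bound without a model. In the worst case, the lack of a model costs either superpolynomial time or a comparison at a disturbance level larger by a factor of order $\sqrt d$. Efficient computation of the confinement sets and the treatment of state constraints remain open.

## Appendix

### A. Proof of Lemma 5

The product $pq$ increases with $p$, so any integer satisfying (5) gives an upper bound on $N_\gamma$.

For fixed $\gamma>1$, choose a positive integer $t$ with $\gamma^{2t}\ge2e(1+t)$, and take $p=td$. Then
$$q\le\binom{d+p}{d}\le(e(1+t))^d\le\gamma^{2p}/2 .$$
Thus (5) holds and $N_\gamma\le e^{O(d)}$.

For $\gamma\ge4$, take $p=p_0$. Since $4e<11$, both $e$ and $ed/p_0$ are at most $\gamma^2/4$. Hence
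$$q\le(e+ed/p_0)^{p_0}\le(\gamma^2/2)^{p_0},$$
and (5) holds. Together with $q\le d^{p_0}$, this gives (8). The remaining claims follow from $p_0\le1+11d/\gamma^2$. ∎

### B. Proof of Corollary 1

Let $P\in\mathcal P_L(\gamma\sqrt\delta)$. Let $\|\cdot\|_P$ be the norm with unit ball $\mathcal E(P)$, and put $r:=\max_{h\in\mathcal R_L}\|h\|_P$. Each $h\in\mathcal R_L$ is the disturbance-free value of $h(L-1)$ for some inputs. Applying these inputs against the confining disturbance gives $h+\nu\in\mathcal E(P)$ for some $\nu\in\mathcal N_L(\gamma\sqrt\delta)\subseteq\theta\mathcal R_L$. Thus $r\le1+\theta r$, and $\mathcal R_L\subseteq\mathcal E(P')$ for $P':=P/(1-\theta)^2$.

All columns of $H'$ lie in $\mathcal R_L$. By Lemmas 1 and 2,
$$\mu(\mathcal C(H',\dot X',\Lambda'))\ge\hat\mu(P')=(1-\theta)^{n_p}\hat\mu(P),$$
where the left-hand side is infinite if $H'\Lambda'H'^\top$ is singular. Taking the supremum over $P$ and using (4) and (9) proves the first inequality.

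Next, $\mathcal I(H',\dot X')$ contains every $\Delta_r+D$ with $\|DP'^{1/2}\|^2\le\delta/n_h$. Its volume is therefore at least $n_h^{-n_p/2}\hat\mu(P')$. By Lemma 1, $\mu(\mathcal I(H,\dot X))\le(\omega/\beta)\hat\mu(M)$, where $\omega$ is the volume of the Frobenius unit ball. It remains to show that $\sqrt{n_h}\,(\omega/\beta)^{1/n_p}\le c_0$.

Let $G\in\mathbb R^{n_x\times n_h}$ have independent standard Gaussian entries, and let $\Theta:=G/\|G\|_F$. Polar coordinates and Jensen's inequality give
$$\beta/\omega=\mathbb E\|\Theta\|^{-n_p}\ge(\mathbb E\|\Theta\|)^{-n_p}.$$
Since $\Theta$ is independent of $\|G\|_F$, we have $\mathbb E\|\Theta\|=\mathbb E\|G\|/\mathbb E\|G\|_F$. Gordon's bound [24, Theorem 5.32] states that $\mathbb E\|G\|\le\sqrt{n_x}+\sqrt{n_h}$. Also,
$$\mathbb E\|G\|_F\ge n_p^{-1/2}\sum_{i,j}\mathbb E|G_{ij}|=\sqrt{2n_p/\pi}.$$
Therefore
$$\sqrt{n_h}\,(\omega/\beta)^{1/n_p}\le\sqrt{n_h}\,\frac{\sqrt{n_x}+\sqrt{n_h}}{\sqrt{2n_xn_h/\pi}}=c_0 .\qquad∎$$

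## References

[1] S. Feng, D. Shi, Y. Shi, and K. Zheng, "Open/closed-loop active learning for data-driven predictive control," *IEEE Trans. Autom. Control*, vol. 71, no. 5, 2026. Numbering follows arXiv:2409.15708.

[2] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, 2022.

[3] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Syst. Control Lett.*, vol. 154, 2021.

[4] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[5] A. Wagenmaker and K. Jamieson, "Active learning for identification of linear dynamical systems," in *Proc. COLT*, 2020.

[6] K. Ito and A. Proutiere, "Optimal centered active excitation in linear system identification," arXiv:2604.05518, 2026.

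[7] M. Tanaskovic, L. Fagiano, and M. Morari, "On the optimal worst-case experiment design for constrained linear systems," *Automatica*, vol. 50, no. 12, 2014.

[8] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

[9] Y. Wang, P. Rapisarda, J. Lu, and Y. Liu, "Active informativity: Online input design for data-driven control," arXiv:2609.37683, 2026.

[10] Y. Wang, J. Lu, and D. W. C. Ho, "Beyond full row rank: Online input design for data-driven control," arXiv:2612.03118, 2026.

[11] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895, 2026.

[12] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[13] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

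[14] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, no. 2, 1996.

[15] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, no. 2, 1971.

[16] H. Mania, M. I. Jordan, and B. Recht, "Active learning for nonlinear system identification with guarantees," *J. Mach. Learn. Res.*, vol. 23, 2022.

[17] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *Proc. AISTATS*, 2021.

[18] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NeurIPS*, 2013.

[19] A. Barvinok, "Approximations of convex bodies by polytopes and by projections of spectrahedra," arXiv:1204.0471, 2012.

[20] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?" in *Proc. ICLR*, 2020.

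[21] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," in *Proc. ICML*, 2020.

[22] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge Univ. Press, 1997.

[23] J.-T. Hsieh, S. Mohanty, and R. Y. Zhang, "Explicit almost-optimal $\varepsilon$-balanced codes via free expander walks," arXiv:2601.12606, 2026.

[24] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.
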